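# Client Self-Selection in Server-Assisted Federated Learning: Dimension-Free Correction and Its Exact Limits

Claude

*Autonomous unpublished manuscript*

## Abstract

Server-assisted federated learning (SA-FL) gives the server a small sample from the population to compensate for clients that never participate. Yang et al. (2024) proved that absent clients rule out PAC learning, and that pooling server and client data restores it under a relatedness assumption. We determine how far any learner can go without that assumption, when participation may depend on the clients' own data.

We find the agnostic minimax error for every VC class, up to universal constants in all seven parameters of the problem. It shows that a server sample too small to learn anything by itself can remove most of the selection bias. With $n$ examples per client and $n_T$ at the server, the error can fall from $n^{-1/2}$ to $(nn_T)^{-1/4}$, down to $1/n$, whatever the VC dimension. Our learner attains this rate using knockout tournaments in which the loser advances.

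Matching lower bounds show when the correction fails. No learner that pools client examples can obtain it, and it disappears if the server sample is public. Heterogeneity also interacts with self-selection: each can cost only $1/n$ alone, while together they cost $1/\sqrt{n\log n}$.

## 1. Introduction

In federated learning (FL), a server trains a model on data held by many clients (McMahan et al., 2017). Some clients never take part, and their reasons may be related to their data. One remedy is to keep an auxiliary dataset at the server (Zhao et al., 2018).

Yang et al. (2024) gave a PAC analysis of this remedy. If only a fraction $\omega$ of the clients participate, every learner without server data can be forced to have error $(1-\omega)/8$. With server data, empirical risk minimization (ERM) on the pooled sample is consistent, provided that a noise condition holds and the pooled distribution is "positively related" to the population.

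They attribute their impossibility result to the combination of heterogeneous data and arbitrary participation. Its proof, however, selects individual examples from an i.i.d. sample. A real client joins or leaves with its whole dataset, and each such dataset carries traces of how it was selected. This raises three questions.

> **(Q1)** What is the smallest achievable error when whole clients are missing for data-dependent reasons?

> **(Q2)** Can the server and the clients together beat what either can do alone, and does pooling achieve this?

> **(Q3)** How much heterogeneity, and how much exposure of the server's data, can such a gain survive?

Our contributions are as follows.

- We determine the minimax error up to universal constants (Theorem 1). It is a joint function of the VC dimension, the numbers of clients and participants, the two sample sizes, the heterogeneity, and the number of leaked bits.
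- We show that combining the two sources can beat both by a factor of order $\sqrt n$, whereas learners that pool client examples gain at most a constant factor (Theorem 2). The optimal learner is KOALA (**k**nock**o**ut-**a**ssisted **l**ist **a**lgorithm).
- We show that bounds on average heterogeneity and on per-client heterogeneity lead to polynomially different errors (Theorem 3). The reason is that a few atypical clients can erase all evidence of selection.

## 2. Related Work

**1) Learning from Unreliable Sources:** Qiao and Valiant (2018) showed that when a small fraction $\nu$ of batches of size $n$ is corrupted, the optimal estimation error has order $\nu/\sqrt n$. For VC classes, Jain and Orlitsky (2020) achieved excess error $O(\nu\sqrt{\log(1/\nu)/n})$ from $O(d\log(n/\nu)/\nu^2)$ batches. For missing batches, we remove both logarithms and then use server data to go below $\nu/\sqrt n$. In the transfer-learning model of Hanneke and Kpotufe (2019), the minimax rate is essentially the better of the source-only and target-only rates. In our model it can be much smaller than both.

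**2) List Decoding and Trusted Data:** Charikar et al. (2017) proposed building a short list from untrusted data and selecting from it with trusted data. The closest work to ours is Chen et al. (2025). When an $\alpha$ fraction of a sample is Gaussian and the rest is *inserted* by an adversary, they obtain accuracy $\epsilon$ with a list of size $\exp(O(\log^2(1/\alpha)/\epsilon^2))$. This already yields a dimension-free $\epsilon^{-4}$ bound on trusted samples in their model.

We follow their plan of bounding the packing number of the consistent candidates. Their proof uses Gaussian isoperimetry and Sudakov minoration. Ours concerns *deletion*, holds for arbitrary distributions, and needs a number of clients only linear in the dimension. Pairwise tests and knockouts are standard in hypothesis selection (Devroye and Lugosi, 2001; Acharya et al., 2014). We run a knockout inside each client, in order to exclude a candidate.

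**3) Data Missing Not at Random:** Ma et al. (2024) found errors that decay as the inverse square root of the logarithm of the sample size for Gaussian means under non-random missingness. Our logarithmic dependence on the number of clients has the same cause: the evidence of selection lies in the tails.

## 3. PAC-Learnability of SA-FL with Self-Selected Clients

Let $\mathcal H\subseteq\{\pm1\}^{\mathcal X}$ have VC dimension $d\ge1$. We take $\mathcal X$ countable to avoid measurability questions. Write
$$R_P(h)=P(h(x)\ne y),\qquad \varepsilon_P(h)=R_P(h)-\inf_{h'\in\mathcal H}R_P(h').$$

There are $M$ clients. Client $i$ holds $S_i\sim P_i^{\,n}$, and the population is $P=\frac1M\sum_iP_i$. The server holds $T\sim P^{n_T}$. All these samples are independent.

**Assumption 1 (Average Heterogeneity).** $\frac1M\sum_i\chi^2(P_i\|P)\le\tau^2$, where $\tau\in[0,\infty]$.

The value $\tau=0$ gives identical clients, and $\tau=\infty$ imposes no restriction.

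**Definition 1 (Participation Process).** A participation process uses an independent random seed $U$ to compute a summary $\mu(T,U)\in\{0,1\}^B$. It then chooses a set
$$I=\mathcal F(S_1,\dots,S_M,\mu,U)\subset[M]$$
of size $m$, where $1\le m<M$. Both maps may depend on $P_1,\dots,P_M$.

When $B=0$, the server's data are secret. Large $B$ models an auxiliary dataset that is public or has been shared with the clients.

**Definition 2 (Minimax Error).** A learner knows the parameters and observes only $I$, $(S_i)_{i\in I}$ and $T$. It may be randomized and may output any classifier $\hat h$. The minimax error $\mathcal E$ is the infimum of all $\epsilon$ for which some learner guarantees $\Pr[\varepsilon_P(\hat h)>\epsilon]\le1/20$ for all admissible distributions and participation processes.

We write $\lesssim$, $\gtrsim$ and $\asymp$ for comparisons up to universal constants. A fraction with denominator zero is $+\infty$.

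### 3.1 The Minimax Error

Set
$$\omega=\frac mM,\qquad \lambda=\ln\frac1\omega,\qquad \Gamma=\min\Big\{1-\omega,\ \tau\sqrt{\tfrac{1-\omega}{\omega}}\Big\},$$
$$\Psi(\kappa)=\min\left\{1,\ \sqrt{\frac d{n_T}},\ \ \Gamma+\sqrt{\frac d{mn}}+\frac{\lambda}{\sqrt{n\kappa}}\right\}.$$

**Theorem 1 (Minimax Error of SA-FL).** *For every $\mathcal H$ and all parameter values,*
$$\mathcal E\asymp\Psi(1+\lambda+K),$$
*where*
$$K=\min\left\{n,\ \ \lambda\sqrt{\frac{n_T}{n}},\ \ \frac{\lambda^2n_T}{nB},\ \ \ln\Big(1+\frac{m\lambda^2}{d}\Big),\ \ \ln\Big(1+\frac{\lambda}{n\tau^2}\Big)\right\}.$$

*Proof Sketch.* From the participants' data we build a list of $2^k$ classifiers, one of which has selection bias $O(\lambda/\sqrt{nk})$. The server chooses from the list at a cost of $O(\sqrt{(k+B)/n_T})$. Each entry of $K$ limits the useful value of $k$, and each limit has a matching hard instance. The full proof is in Appendices A.2–A.4. ∎

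For $\tau=\infty$ and $n_T=0$, the theorem gives $\min\{1,\,1-\omega+\sqrt{d/(mn)}\}$. Thus the order $1-\omega$ in the impossibility theorem of Yang et al. is optimal, even with label noise. For $\tau=0$ and $n_T=0$, the error still does not vanish as $M\to\infty$ with $n$ and $\omega$ fixed. Identical clients therefore do not restore PAC-learnability.

**Corollary 1 (Dimension-Free Correction).** *Fix $\omega$, and let $\tau=B=0$ and $m\ge de^n$. With constants depending only on $\omega$,*
$$\mathcal E\asymp\min\left\{\sqrt{\frac d{n_T}},\ \ \frac1n+\min\Big\{\frac1{\sqrt n},\ \frac1{(nn_T)^{1/4}}\Big\}\right\}.$$

This follows by substitution. The number of server examples needed for error $\epsilon$ has three phases:

- none when $\epsilon\gg n^{-1/2}$;
- order $\min\{d/\epsilon^2,\ 1/(n\epsilon^4)\}$ when $1/n\ll\epsilon\ll n^{-1/2}$;
- order $d/\epsilon^2$ when $\epsilon\ll1/n$.

### 3.2 The Roles of Pooling and Heterogeneity

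Call a learner *pooled* if it uses the client data only through the multiset of all $mn$ participating examples. It may treat $T$ separately. This class contains the ERM analyzed by Yang et al., with any weighting of the two sources.

**Theorem 2 (Lower Bound for Pooled Learners).** *The minimax error over pooled learners is $\gtrsim\Psi(1+\lambda)$, even when $B=0$.*

The rate $\Psi(1+\lambda)$ is attained by discarding one of the two sources (Appendix A.3). Any larger benefit from pooling must therefore come from additional assumptions, such as positive relatedness.

The convergence analysis of Yang et al. bounds the dissimilarity of every client, rather than the average. The analogous statistical assumption changes the rate.

**Theorem 3 (Per-Client Heterogeneity).** *Let $\omega\le1/2$, and replace Assumption 1 by $\max_i\chi^2(P_i\|P)\le\tau^2$. Let $K'$ be the minimum of the first four entries of $K$. The minimax error is then*
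$$\asymp\min\left\{1,\ \sqrt{\frac d{n_T}},\ \ \tau+\sqrt{\frac d{mn}}+\frac\lambda{\sqrt{n(1+\lambda+K')}}\right\}.$$

## 4. The KOALA Algorithm for SA-FL

A *profile* is a function $r:\mathcal H\to[0,1]$, viewed as a guess for $R_P$. The algorithm has an integer parameter $k\in[1,n]$ and a parameter $\delta\in(0,1/8]$. Set
$$N=2^k,\quad b=\lfloor n/k\rfloor,\quad \gamma=\frac{8\delta}{\sqrt b},\quad \rho=\tau\sqrt{\tfrac{1-\omega}\omega}+C_0\sqrt{\frac{d/m+1+\lambda}{n}},$$
where $C_0$ is the constant in Lemma 1. Each local dataset supplies $k$ disjoint blocks of $b$ examples.

**Matches.** For $p\in[0,1]$, let $g_p(s)$ be $(s-bp)/(3\sqrt b)$ clipped to $[-1,1]$. Define
$$\psi_p(s)=\tfrac12+\tfrac14\big(g_p(s)-\mathbb E\,g_p(\mathrm{Bin}(b,p))\big)\in[0,1].$$
Suppose that two profiles satisfy $r'(h)-r(h)>2\gamma$ at a *witness* $h$. Let $p=(r(h)+r'(h))/2$, and let $s$ be the number of errors of $h$ on a block. In a match on that block, $r$ advances with probability $\psi_p(s)$, and otherwise $r'$ advances. The profile that fits the block *worse* thus tends to advance.

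**Brackets.** A *bracket* places $N$ profiles at the leaves of a complete binary tree and specifies a witness for every pair. On a local dataset $S$, round $t$ is played on block $t$, with independent coins. Let $\phi_j(S)$ be the probability that slot $j$ advances through all $k$ rounds. Then $\sum_j\phi_j(S)=1$.

> **Algorithm 1: KOALA**
>
> 1. Let $\hat R_I$ be the participants' empirical risk. The *candidates* are the profiles with $\|r-\hat R_I\|_\infty\le\rho$.
> 2. *Refute* a candidate if it occupies a slot $j$ of some bracket of candidates with $\frac1m\sum_{i\in I}\phi_j(S_i)\ge1/N$.
> 3. Take a maximal set of unrefuted candidates with pairwise sup-distances greater than $2\gamma$.
> 4. For each $r$ in this set, list an $h$ with $r(h)\le\inf r+\gamma$. If the set is empty, list a fixed hypothesis.
> 5. Output the listed hypothesis with the smallest error on $T$.

Every bracket refutes at least one of its members. Hence the list always has fewer than $2^k$ elements. It remains to show that the true profile is not refuted.

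**Proposition 1 (Accuracy of the List).** *There is a universal $C_1\ge1$ with the following property. Suppose that*
$$(1-\delta)^k+C_1\,16^k\Big(\sqrt{d(1+\lambda)/M}+n\tau^2\Big)<\omega.\tag{1}$$
*Then with probability at least $0.98$, simultaneously for all $I$ of size $m$, the list contains an $h$ with $\varepsilon_P(h)\le60\,\delta\sqrt{k/n}$.*

**Remark 1.** The true profile advances in each round with probability at most $(1-\delta)/2$, whoever its opponent is. Its share is therefore at most $(1-\delta)^k/N$. Deleting clients inflates a share by at most $1/\omega$, so $\delta\approx\lambda/k$ suffices. Splitting the data into $k$ blocks loses a factor $\sqrt k$ in accuracy, but the smaller $\delta$ gains a factor $k$.

**Remark 2.** KOALA is an information-theoretic procedure. We claim no bound on its computation or communication.

## 5. Worked Examples

Take $\omega=1/2$, $d=n_T=n^3$, $m=\lceil de^n\rceil$ and $\tau=B=0$, with $n$ large. The server alone has constant error. Each row below makes one change to this setting, and each entry follows from Theorems 1–3.

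| Change | Order of the minimax error |
|---|---|
| None | $1/n$ |
| No server data | $1/\sqrt n$ |
| Pooled learners only | at least $1/\sqrt n$ |
| $B=n^2$ leaked bits | $1/\sqrt n$ |
| Only $m=dn$ participants, with the same $\omega$ | $1/\sqrt{n\ln n}$ |
| Per-client heterogeneity $\tau=1/n$ | $1/n$ |
| Average heterogeneity $\tau=1/n$ | $1/\sqrt{n\ln n}$ |

In the last row, ERM would have error $O(1/n)$ if the participants were fixed in advance, by the proof of Lemma 1. The larger error arises only when heterogeneity and self-selection act together. The table also shows that the full $\sqrt n$ gain requires exponentially many clients. With polynomially many, the best possible gain has order $\sqrt{\log n}$.

## 6. Conclusion

We determined the minimax error of SA-FL when entire clients are missing for data-dependent reasons. A secret server sample can correct selection bias with no dependence on the VC dimension, provided that the learner keeps track of which examples belong to the same client. Local sample size, server sample size, leakage, the number of clients and heterogeneity each limit this correction, and together they determine its size. We leave open efficient protocols, and the rate under per-client heterogeneity as $\omega\to1$.

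## Appendix A. Proofs

### A.1 Standard Tools

Let $\ell_h(x,y)=\mathbf 1\{h(x)\neq y\}$. The symbols $\xi_i,\xi_{ie}$ denote independent uniform signs, and $C$ is a universal constant that may change from line to line.

- **(T1)** For independent examples $z_1,\dots,z_L$ and fixed signs, let $Z=\sup_h|\sum_t\pm(\ell_h(z_t)-\mathbb E\ell_h(z_t))|$. Then $\mathbb EZ\le C\sqrt{dL}$ and $\Pr[Z>\mathbb EZ+u\sqrt L]\le e^{-2u^2}$. This follows from symmetrization, chaining and bounded differences (Devroye and Lugosi, 2001), none of which needs identical distributions.
- **(T2)** If $g$ is 1-Lipschitz and $g(0)=0$, then $\mathbb E\sup_a|\sum_i\xi_ig(a_i)|\le2\,\mathbb E\sup_a|\sum_i\xi_ia_i|$ over any bounded set of vectors $a$ (Ledoux and Talagrand, 1991).
- **(T3)** If $g$ is $L$-Lipschitz for the Euclidean norm, then $\mathbb E\sup_a\sum_i\xi_ig(a_i)\le\sqrt2L\,\mathbb E\sup_a\sum_{i,e}\xi_{ie}a_{ie}$ over any bounded set of arrays $a$ (Maurer, 2016).
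- **(T4)** If $M\omega=m$ is an integer, then $\Pr[\mathrm{Bin}(M,\omega)\ge m]\ge1/2$ (Kaas and Buhrman, 1980).
- **(T5)** Log-concavity of distributions on the integers is preserved by convolution. A log-concave $Y$ satisfies $\max_s\Pr[Y=s]\le2/\sqrt{1+4\operatorname{Var}Y}$ (Bobkov et al., 2022).

Put $f_i=dP_i/dP-1$ and $\chi_i=\|f_i\|_{L_2(P)}$. Then $\sum_if_i=0$, $\sum_i\chi_i^2\le M\tau^2$, and
$$R_{P_i}(h)-R_P(h)=\mathbb E_P[f_i\ell_h]\in[-\chi_i,\chi_i].$$

### A.2 Proof of Proposition 1

**Lemma 1.** *For a universal $C_0$, with probability at least $0.99$, every $I$ of size $m$ satisfies*
$$\|\hat R_I-R_P\|_\infty\le\min\Big\{\rho,\ 1-\omega+C_0\sqrt{d/(mn)}\Big\}.$$

*Proof.* For fixed $I$, Cauchy–Schwarz bounds the bias:
$$|\mathbb E\hat R_I(h)-R_P(h)|=\frac1m\Big|\sum_i(\mathbf 1_{i\in I}-\omega)\,\mathbb E_P[f_i\ell_h]\Big|\le\tau\sqrt{\tfrac{1-\omega}\omega}.$$
Apply (T1) and a union bound over the $\binom Mm\le e^{m(1+\lambda)}$ sets to get the first bound. For the second, use $\|\hat R_I-\hat R_{[M]}\|_\infty\le1-\omega$ and apply (T1) to all $Mn$ examples. ∎

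**Lemma 2 (Knockout).** *If slot $j$ of a bracket holds $R_P$, then $\mathbb E_{S\sim P^n}\phi_j(S)\le(1-\delta)^k/N$.*

*Proof.* Let $F(u)=\mathbb E\psi_p(\mathrm{Bin}(b,u))$. Then $F(p)=1/2$, and
$$F'(u)=\tfrac b4\,\mathbb E[g_p(X+1)-g_p(X)]\ge0,\qquad X\sim\mathrm{Bin}(b-1,u).$$
Suppose that $|u-p|\le1/\sqrt b$. By Chebyshev's inequality, $|X-\mathbb EX|\le\sqrt b$ with probability at least $3/4$. On that event, both $X$ and $X+1$ are within $3\sqrt b$ of $bp$, so no clipping occurs. Hence $F'(u)\ge\sqrt b/16$.

Since $\gamma\le1/\sqrt b$, it follows that $F(u)\le(1-\delta)/2$ for $u\le p-\gamma$, and $F(u)\ge(1+\delta)/2$ for $u\ge p+\gamma$. Thus slot $j$ advances with probability at most $(1-\delta)/2$ against any opponent. Its opponent in round $t$ is determined by earlier blocks and coins, which are independent of block $t$. Multiplying over the $k$ rounds proves the claim. ∎

**Lemma 3.** *For every $\phi$ with values in $[0,1]$,*
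$$\frac1M\sum_i\mathbb E_{P_i^n}\phi\le\mathbb E_{P^n}\phi+3n\tau^2.$$

*Proof.* Let $\Lambda_i=\prod_{t\le n}(1+f_i(z_t))-1-\sum_{t\le n}f_i(z_t)$ and $x=n\chi_i^2$. If $x\le1$, orthogonality gives
$$\mathbb E_{P^n}\Lambda_i^2=(1+\chi_i^2)^n-1-x\le x^2.$$
If $x>1$, the triangle inequality gives $\mathbb E_{P^n}|\Lambda_i|\le2+\sqrt x$. In both cases $\mathbb E_{P^n}|\Lambda_i|\le3x$. Since $\sum_if_i=0$, the density of $\frac1M\sum_iP_i^n$ with respect to $P^n$ is $1+\frac1M\sum_i\Lambda_i$, and the claim follows. ∎

The functions $\phi_j$ depend on a bracket only through a witness $h$, a threshold $p$ and an orientation for each pair of slots. Call such a specification *local* if every pair satisfies $|p-R_P(h)|\le2\rho$. The set of local specifications does not depend on the data.

**Lemma 4.** *With probability at least $0.99$, all local specifications and all slots $j$ satisfy*
$$\frac1M\sum_i\big(\phi_j(S_i)-\mathbb E\phi_j(S_i)\big)\le CN^3\,\frac{\sqrt d+\sqrt n(\tau+\rho)}{\sqrt M}.$$

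*Proof.* Let $s_i(h)$ count the errors of $h$ on one fixed block of client $i$. Define
$$\mathfrak R=\mathbb E\sup_{h,p}\Big|\sum_i\xi_i\big(\psi_p(s_i(h))-\tfrac12\big)\Big|,$$
where the supremum is restricted to $|p-R_P(h)|\le2\rho$. The centering constant in $\psi_p$ contributes at most $\sqrt M/4$. By (T2),
$$\mathfrak R\le\frac{\sqrt M}4+\frac1{6\sqrt b}\,\mathbb E\sup_{h,p}\Big|\sum_i\xi_i(s_i(h)-bp)\Big|.$$
Decompose
$$s_i(h)-bp=\big(s_i(h)-bR_{P_i}(h)\big)+b\,\mathbb E_P[f_i\ell_h]+b\big(R_P(h)-p\big).$$
The first part contributes at most $C\sqrt{dMb}$ to the expectation, by (T1). The second contributes at most $b\,\mathbb E\|\sum_i\xi_if_i\|_{L_2(P)}\le b\tau\sqrt M$. The third contributes at most $2b\rho\sqrt M$. Therefore
$$\mathfrak R\le C\sqrt M\big(\sqrt d+\sqrt n(\tau+\rho)\big).$$

Each of the $J=\binom N2$ pairs of slots can meet in only one round, so we may toss one coin per pair in advance. Then $\phi_j$ is the probability of a fixed event determined by $J$ independent coins. As a function of their biases, it is 1-Lipschitz in $\ell_1$ and hence $\sqrt J$-Lipschitz in $\ell_2$. Symmetrization and (T3) give
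$$\mathbb E\sup\sum_i\big(\phi_j(S_i)-\mathbb E\phi_j(S_i)\big)\le2\sqrt{2J}\cdot J\,\mathfrak R\le N^3\mathfrak R.$$
Bounded differences and a union bound over $j$ add at most $\sqrt{M\ln(100N)/2}$. ∎

*Proof of Proposition 1.* Condition (1) implies $d\le m$ and $n\tau^2\le\omega$. Thus $\sqrt n(\tau+\rho)\le C\sqrt{1+\lambda}$.

Work on the events of Lemmas 1 and 4, and fix any $I$. Then $R_P$ is a candidate, and every bracket of candidates is local. Suppose that slot $j$ holds $R_P$. Since $\phi_j\ge0$, Lemmas 2–4 give
$$\frac1m\sum_{i\in I}\phi_j(S_i)\le\frac1{\omega M}\sum_{i=1}^M\phi_j(S_i)\le\frac1\omega\left[\frac{(1-\delta)^k}N+3n\tau^2+CN^3\sqrt{\frac{d(1+\lambda)}M}\right].$$
By (1), this is less than $1/N$ when $C_1$ is large enough. So $R_P$ is not refuted.

By maximality, $R_P$ is within $2\gamma$ of a profile chosen in Step 3. The corresponding hypothesis has excess error at most $5\gamma$. Finally, $b\ge n/(2k)$ gives $5\gamma\le60\delta\sqrt{k/n}$. ∎

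### A.3 Proof of the Upper Bound in Theorem 1

Error $1$ is trivial, and ERM on $T$ has error $O(\sqrt{d/n_T})$. It remains to attain the third term of $\Psi$.

**Step 1: Clients alone.** We obtain, with probability at least $0.98$ and simultaneously for all $I$, error
$$\lesssim\Gamma+\sqrt{\frac d{mn}}+\frac\lambda{\sqrt{n(1+\lambda)}}.\tag{2}$$
If $\Gamma=1-\omega$, ERM on the participants achieves (2) by Lemma 1. So assume $\Gamma<1-\omega$, which implies $\tau^2<\omega(1-\omega)\le\lambda$. Put $c_0=1/(320C_1)$.

Suppose first that $\lambda+\sqrt{d/m}\ge c_0$. Then either $1+\lambda\lesssim\lambda^2/(1+\lambda)$ or $1+\lambda\lesssim d/m$. In both cases, the ERM bound $2\rho$ implies (2).

Otherwise, set $n'=\min\{n,\lfloor\lambda/\tau^2\rfloor\}\ge1$. Split every client into $\lfloor n/n'\rfloor$ virtual clients with $n'$ examples each. This preserves $\omega$, $\tau$ and $P$. The new number of participants $m'$ satisfies $m'\ge m$ and $m'n'\ge mn/2$.

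Let $u=\lambda+\sqrt{d/m'}<c_0$. Apply Proposition 1 to the virtual clients with $k=1$ and $\delta=40C_1u\le1/8$. Since $n'\tau^2\le\lambda\le1$, the left side of (1) is at most
$$1-40C_1u+23C_1u<1-\lambda\le\omega.$$
The list has a single element, and its error is
$$\lesssim\frac u{\sqrt{n'}}\lesssim\frac\lambda{\sqrt n}+\tau\sqrt\lambda+\sqrt{\frac d{mn}}.$$
Since $\lambda\le(1-\omega)/\omega$, we have $\tau\sqrt\lambda\le\Gamma$. This proves (2).

**Step 2: Adding the server.** Let $C_2$ be a large universal constant. If $K<C_2(1+\lambda)$, then (2) suffices. Otherwise take
$$k=\lfloor K/12\rfloor\le n,\qquad\delta=2\lambda/k\le1/8.$$
Then $(1-\delta)^k\le\omega^2$ and $16^k\le e^{K/4}$. The last two entries of $K$ give $d/M\le2\lambda^2e^{-K}$ and $n\tau^2\le2\lambda e^{-K}$. For $C_2$ large, the second term of (1) is therefore at most
$$4C_1\lambda\sqrt{1+\lambda}\,e^{-K/4}<e^{-\lambda}\frac\lambda{1+\lambda}\le\omega(1-\omega).$$
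So (1) holds, and the list contains a hypothesis with error $O(\lambda/\sqrt{nK})$.

Condition on all client data and on $U$. As $T$ varies, at most $2^B$ lists can arise. Their union has at most $2^{B+k}$ elements and is independent of $T$. By Hoeffding's inequality, with probability at least $0.99$, Step 5 adds error $O(\sqrt{(B+K)/n_T})$. The second and third entries of $K$ give
$$\frac K{n_T}\le\frac{\lambda^2}{nK},\qquad\frac B{n_T}\le\frac{\lambda^2}{nK}.$$
The total error is $O(\lambda/\sqrt{nK})$, with probability at least $0.97$. ∎

### A.4 Proof of the Lower Bound in Theorem 1

Let $\kappa=1+\lambda+K$ and $c=1/200$. It suffices to prove $\mathcal E\ge\epsilon/100$ for
$$\epsilon=c\min\big\{1,\sqrt{d/n_T},A\big\},\qquad A\in\Big\{\sqrt{\tfrac d{mn}},\ \Gamma,\ \tfrac\lambda{\sqrt{n\kappa}}\Big\}.$$

**The hard family.** Take $d'\le d$ shattered points, and let $P_0$ be uniform over these points and both labels. Unless stated otherwise, $d'=d$. For $\sigma\in\{\pm1\}^{d'}$ and $|t|\le1$, let $P_{\sigma,t}$ have density $1+ty\sigma_x$ with respect to $P_0$.

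For $t>0$, the excess error of $h$ is $t\operatorname{dist}(h,\sigma)$, where dist is the fraction of the $d'$ points on which they disagree. Also,
$$\chi^2(P_{\sigma,s}\|P_{\sigma,t})=\frac{(s-t)^2}{1-t^2}.\tag{3}$$
We draw $\sigma$ uniformly. The mutual information between $\sigma$ and an observation is at most the expected KL divergence to any fixed reference law. By (3), each example from $P_{\sigma,\epsilon}$ contributes at most $\epsilon^2$.

**Lemma 5.** *If an observation has mutual information at most $d'/8$ with $\sigma$, then every estimator based on it satisfies $\mathbb E\operatorname{dist}(\hat h,\sigma)\ge1/4$.*

*Proof.* Let $p_j$ be the error probability on coordinate $j$. By independence of the coordinates and the inequalities of Fano and Pinsker, $2\sum_j(p_j-\frac12)^2\le d'/8$. Now apply Cauchy–Schwarz. ∎

**Volunteering.** Suppose that the local datasets are i.i.d. with density $G$ relative to $P_0^n$. Let $q$ be a probability density with $\omega q\le G$. Each client independently volunteers with probability $\omega q(S_i)/G(S_i)$. Let $\mathcal V$ be the event that there are at least $m$ volunteers. On $\mathcal V$, select the first $m$ of them. Otherwise select $[m]$.

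Whatever $q$ is, each client volunteers with overall probability $\omega$. So $\Pr[\mathcal V]\ge1/2$ by (T4). Given $\mathcal V$, the set $I$ carries no information about $\sigma$, and the selected datasets are i.i.d. from $q$. If $\mathbb E[\operatorname{dist}(\hat h,\sigma)\mid\mathcal V]\ge\alpha$, then
$$\Pr\big[\operatorname{dist}(\hat h,\sigma)>\tfrac1{50}\big]\ge\frac{\alpha-0.02}{2\cdot0.98}.\tag{4}$$
This exceeds $0.11$ for $\alpha=1/4$ and $0.05$ for $\alpha=1/8$. When the participants are fixed, we take $\mathcal V$ to be the sure event. In each construction below, averaging then yields a fixed instance on which the learner fails.

**The term $A=\sqrt{d/(mn)}$.** Give every client $P_{\sigma,\epsilon}$, and let $I=[m]$. The information is at most $(mn+n_T)\epsilon^2\le2c^2d$, so Lemma 5 applies.

**The term $A=\Gamma$.** Let $I=[m]$. Give the participants $P_0$ and the other clients $P_{\sigma,\epsilon/(1-\omega)}$. Then $P=P_{\sigma,\epsilon}$. By (3), the average $\chi^2$ divergence is
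$$\frac{\epsilon^2\omega}{(1-\omega)(1-\epsilon^2)}\le\tau^2.$$
Only $T$ is informative, and $n_T\epsilon^2\le c^2d$. Lemma 5 applies.

**The term $A=\lambda/\sqrt{n\kappa}$.** For a local dataset, let $W_j$ be the sum of the labels observed at point $j$, and put $\Sigma_\sigma=\langle\sigma,W\rangle$. Under $P_0^n$, whose expectation we write as $\mathbb E_0$, this is a sum of $n$ uniform signs. The density of $P_{\sigma,\epsilon}^n$ is
$$L_\sigma=e^{a\Sigma_\sigma-\beta},\qquad a=\operatorname{artanh}\epsilon\le2\epsilon,\qquad\beta=-\tfrac n2\ln(1-\epsilon^2)\le n\epsilon^2.$$
Using only $\kappa\ge1+\lambda$, we have
$$a\sqrt{n\kappa}\le2c\lambda,\qquad\beta\le c^2\lambda.\tag{5}$$
We distinguish cases by the entry that attains $K$. In Cases 1–4, every client has distribution $P_{\sigma,\epsilon}$.

*Cases 1 and 2: $K=n$ or $K=\lambda\sqrt{n_T/n}$.* Suppose that $\min\{n,d'\}\le\kappa$. Then
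$$\mathbb E_0\|W\|_1\le\min\{n,\sqrt{nd'}\}\le\sqrt{n\kappa}.$$
Jensen's inequality and (5) give
$$\mathbb E_0\min_{\sigma'}L_{\sigma'}=\mathbb E_0e^{-a\|W\|_1-\beta}\ge\omega.$$
Hence $q\propto\min_{\sigma'}L_{\sigma'}$ is admissible for volunteering, and it does not depend on $\sigma$. Only $T$ is informative.

If $K=n$, take $d'=d$. If $K=\lambda\sqrt{n_T/n}$, take $d'=\min\{d,\lfloor\kappa\rfloor\}$, and note that $n_T\epsilon^2\le c^2\min\{d,K^2/\kappa\}$. In both cases $n_T\epsilon^2\le2c^2d'$, so Lemma 5 applies.

*Case 3: $K=\lambda^2n_T/(nB)$.* Here $B\ge1$. Take $d'=\min\{d,B\}$, so that $n_T\epsilon^2\le c^2d'$. Let the summary be a fresh draw $\sigma'$ from the posterior of $\sigma$ given $T$. It fits in $B$ bits, and $\mathbb E\operatorname{dist}(\sigma',\sigma)\ge1/4$ by Lemma 5.

Use $q\propto\min\{L_\sigma,L_{\sigma'}\}$. This is admissible by Jensen's inequality and (5), because
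$$\mathbb E_0\min\{\Sigma_\sigma,\Sigma_{\sigma'}\}=-\tfrac12\mathbb E_0|\Sigma_\sigma-\Sigma_{\sigma'}|\ge-\sqrt n.$$
The pair $(\sigma,\sigma')$ is exchangeable given $T$, the density $q$ is symmetric in the pair, and $\mathcal V$ is independent of $(\sigma,\sigma',T)$. On $\mathcal V$, the pair therefore remains exchangeable given the learner's whole observation. The triangle inequality gives $\mathbb E[\operatorname{dist}(\hat h,\sigma)\mid\mathcal V]\ge1/8$. Apply (4).

*Case 4: $K=\ln(1+m\lambda^2/d)$.* Let $D=(1-L_\sigma/\sqrt\omega)_+$. From $1-x\le-\ln x$ and (5), we get $D\le(-a\Sigma_\sigma-\lambda/4)_+$. Put $v=a^2n\le4c^2\lambda^2/\kappa$. By Hoeffding's inequality,
$$\mathbb E_0D^2\le\int_0^\infty2u\,e^{-(u+\lambda/4)^2/(2v)}\,du\le2v\,e^{-\lambda^2/(32v)}\le8c^2\lambda^2e^{-2\kappa}.$$
Consequently, $\mathbb E_0D\le3c\min\{1,\lambda\}\le\min\{\frac12,1-\sqrt\omega\}$.

Take $q=(1-D)/(1-\mathbb E_0D)$. It is admissible because $\omega q\le\sqrt\omega(1-D)\le L_\sigma$. Its $\chi^2$ divergence from $P_0^n$ is at most
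$$4\,\mathbb E_0D^2\le32c^2\lambda^2e^{-K}\le32c^2d/m.$$
Given $\mathcal V$, the total information is at most $33c^2d$. Lemma 5 applies.

*Case 5: $K=\ln(1+\lambda/(n\tau^2))$.* If $\kappa\ge n$, the construction of Case 1 applies. Otherwise put
$$\theta=\tfrac12\sqrt{\kappa/n}\in[\epsilon,\tfrac12],\qquad\eta=\epsilon\sqrt n\,e^{-8\kappa}\le c\lambda e^{-8\kappa}.$$
Independently give each client $P_{\sigma,-\theta}$ with probability $\eta$, and $P_{\sigma,\epsilon}$ otherwise. Averaged over this assignment, the datasets are i.i.d. with density $G=(1-\eta)L_\sigma+\eta L'$, where $L'$ is the density of $P_{\sigma,-\theta}^n$.

We claim that $G\ge\omega$ everywhere. Write $\Sigma_\sigma=-u\sqrt n$. By (5) and $1-\eta\ge e^{-2c\lambda}$,
$$(1-\eta)L_\sigma\ge e^{-\lambda/2}e^{-au\sqrt n}.$$
If $u\le50\sqrt\kappa$, this is at least $\omega$. If $u>50\sqrt\kappa$, it is at least $\omega-2\epsilon u\sqrt n$. The atypical clients then cover the deficit:
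$$\eta L'\ge\eta\,e^{\theta u\sqrt n-n\theta^2}=\epsilon\sqrt n\,e^{u\sqrt\kappa/2-8.25\kappa}\ge\epsilon\sqrt n\,e^{u/4}\ge2\epsilon u\sqrt n.$$
This proves the claim. We may therefore take $q\equiv1$, so that on $\mathcal V$ the participants' data are pure noise.

It remains to check Assumption 1. By Markov's inequality, with probability at least $0.99$ the realized fraction $\hat\eta$ of atypical clients is at most $100\eta$. On this event $P=P_{\sigma,t}$, where
$$\epsilon\ge t=\epsilon-\hat\eta(\epsilon+\theta)\ge\epsilon\big(1-100\sqrt\kappa\,e^{-8\kappa}\big)\ge\epsilon/2.$$
By (3), the average $\chi^2$ divergence is
$$\frac{\hat\eta(1-\hat\eta)(\epsilon+\theta)^2}{1-t^2}\le\frac{200\eta\kappa}n\le\frac{\lambda e^{-K}}n\le\tau^2.$$

On the exceptional event, draw $T$ from $P_0$ instead. Every conditional law of $T$ is then within KL divergence $n_T\epsilon^2$ of $P_0^{n_T}$. By the chain rule and convexity, the total information given $\mathcal V$ is at most $c^2d$. By Lemma 5 and (4), with probability greater than $0.11-0.01$ the instance is admissible and the error exceeds $\epsilon/100$. ∎

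### A.5 Proof of Theorem 2

The terms $\Gamma$ and $\sqrt{d/(mn)}$ were handled above. For the remaining term, use the setup of Appendix A.4 with identical clients, $d'=d$, $\kappa=48(1+\lambda)$ and $A=\lambda/\sqrt{n\kappa}$. Inequalities (5) still hold. If $d\le\kappa$, the construction of Cases 1 and 2 applies. So assume $d>\kappa$.

Use $q\propto\min\{L_\sigma,L_{-\sigma}\}\propto e^{-a|\Sigma_\sigma|}$, which is admissible as in Case 3. Condition on $\mathcal V$, and present the $mn$ examples in uniformly random order. Let $Y$ count those with $y=\sigma_x$.

The density $q$ depends only on a client's number of agreements. Given $Y$, the points are therefore i.i.d. uniform, and the positions of the agreements form an independent uniform subset of size $Y$. The same is true under $P_0^{mn}$. Hence the KL divergence of the pooled sample from $P_0^{mn}$ equals $\mathrm{KL}(Y\,\|\,\mathrm{Bin}(mn,\frac12))$.

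Under $q$, the variable $\Sigma=\Sigma_\sigma$ is symmetric. Since $e^{-a|\Sigma|}$ decreases in $\Sigma^2$, we have $\mathbb E_q\Sigma^2\le n$. For a lower bound, apply Jensen's inequality under the density $\Sigma^2/n$, and use $\mathbb E_0|\Sigma|^3\le2n^{3/2}$:
$$\mathbb E_q\Sigma^2\ge\mathbb E_0\big[\Sigma^2e^{-a|\Sigma|}\big]\ge ne^{-2a\sqrt n}\ge ne^{-\lambda}.$$
Thus $\mathbb EY=mn/2$ and $mne^{-\lambda}\le4\operatorname{Var}Y\le mn$.

One client's agreement count has mass function proportional to $\binom nse^{-a|2s-n|}$, which is log-concave. By (T5),
$$\max_s\Pr[Y=s]\le2e^{\lambda/2}/\sqrt{mn}.$$
The standard entropy bound on binomial coefficients gives
$$\Pr[\mathrm{Bin}(mn,\tfrac12)=s]\ge(2mn)^{-1/2}e^{-(2s-mn)^2/(mn)}.$$
Combining these estimates,
$$\mathrm{KL}\big(Y\,\|\,\mathrm{Bin}(mn,\tfrac12)\big)\le\tfrac\lambda2+\ln(2\sqrt2)+1\le3(1+\lambda)\le d/16.$$
The server adds at most $c^2d$ to the information. Lemma 5 and (4) complete the proof. ∎

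### A.6 Proof of Theorem 3

*Lower bound.* The construction for $\sqrt{d/(mn)}$ and Cases 1–4 use identical clients, so they apply with $K'$ in place of $K$. For the term $\tau$, use the construction for $\Gamma$ with $A=\tau$. Since $\omega\le1/2$, we have $\epsilon/(1-\omega)\le1$, and (3) gives $\chi_i^2\le\epsilon^2/(1-\epsilon^2)\le\tau^2$ for every client.

*Upper bound.* Now $\|R_{P_i}-R_P\|_\infty\le\tau$ for all $i$. Lemma 1 therefore holds with $\rho$ replaced by
$$\rho'=\tau+C_0\sqrt{(d/m+1+\lambda)/n}.$$
Since $\lambda\ge\ln2$, ERM on the participants attains the third term whenever $K'<C_2(1+\lambda)$ or $\tau\ge\sqrt{(1+\lambda)/n}$.

In the remaining case, choose $k$ and $\delta$ as in Step 2 of Appendix A.3, using $K'$. Run KOALA with radius $\rho'$, and require separation $2(\gamma+\tau)$ in matches and in Step 3.

In a match involving $R_P$, every $R_{P_i}(h)$ lies on the same side of the threshold as $R_P(h)$, at distance greater than $\gamma$. So the proof of Lemma 2 applies directly to each $P_i^n$, and Lemma 3 is not needed. Moreover $d\le m$, so $\sqrt n(\tau+\rho')\le C\sqrt{1+\lambda}$, and Lemma 4 gives the same deviation bound as before.

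After enlarging $C_1$ and $C_2$ if necessary, Proposition 1 thus holds without the term $n\tau^2$ in (1), and with accuracy $5\gamma+4\tau$. Step 2 of Appendix A.3 then gives error $O(\tau+\lambda/\sqrt{nK'})$. ∎
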